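# Pooling while Peeking: Mixtures of Products Are Optimal up to log W / log log W per Active Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential test on $W$ adaptively sampled data streams must pool $W$ betting capitals into one number. The PEAK test of Cho, Gan and Kallus averages them, and other tests multiply them or mix products over subsets of streams. We determine how much any other rule can gain. Call a stream *active* if its capital exceeds $1/2$. We show that (1) every rule that is valid under adaptive sampling is dominated by a mixture of products, up to a factor $O(\log W/\log\log W)$ per active stream, and (2) this order is sharp. We also give an explicit test, triggered by four streams, whose level tends to zero although no mixture-of-products test contains it. Finally, at conventional levels, every test based on the current capitals is matched by a mixture test of the same level once the active capitals grow by a further factor $O(\log^2 W)$. Peeking is what makes these bounds possible: for independent $e$-values observed once, the factor per active stream can be of order $W/\log W$.

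## 1. Introduction

Adaptive experiments, such as bandit trials and digital interventions, collect several streams of data and choose the next stream to sample from the results so far. Testing by betting (Waudby-Smith & Ramdas, 2024) summarizes each stream by the capital of a gambler who bets against a hypothesized mean. A joint hypothesis then calls for a rule that pools these capitals. Three properties are desirable:

- **(a)** The pooled value is valid under every sampling policy and stopping time.
- **(b)** No other valid rule improves on it by much.
- **(c)** It is convex in the hypothesized means, so that composite hypotheses are easy to test.

Cho et al. (2024) ask why one should average the capitals. Their answer is that the average satisfies (a), preserves convexity as needed for (c), and improves on a union bound. Products also satisfy (a) (Kaufmann & Koolen, 2021), and hence so do mixtures of products, which include the average.

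This leaves (b). Mixtures of products form a finite-dimensional family, while the valid rules form an infinite-dimensional one. *How much evidence does an analyst give up by considering only mixtures of products?* An elementary argument bounds the loss by a factor $W$ per active stream, which is the price of a union bound. We know of no earlier result that improves this to a polylogarithmic factor.

**Contributions.** (1) We prove that the loss per active stream is $O(\log W/\log\log W)$, uniformly over all rules and all data, and we give a companion bound for rejection times. (2) We construct rules that attain this order. In logarithmic units, the loss per active stream is therefore

$$\log\log W-\log\log\log W+O(1).$$

**Outline.** Section 2 defines pooling rules and reviews related work. Section 3 gives the upper bounds. Section 4 gives the rules that outperform every mixture, and then returns to averaging and convexity. Section 5 lists what remains open. Proofs are in the appendix.

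## 2. Problem Formulation and Related Work

There are $W\ge2$ streams, and stream $a\in[W]$ has a distribution on $[0,1]$ with mean $\mu_a$. At time $t$, a policy uses the past to select a stream $A_t$, and a fresh observation $X_t$ is drawn from it. The capital of stream $a$ against the hypothesis $m_a$ is

$$K_t^a(m_a)=\prod_{i\le t:\,A_i=a}\bigl(1+\lambda_i^a(m_a)(X_i-m_a)\bigr).$$

The bets $\lambda_i^a(m_a)\in[-1/(1-m_a),1/m_a]$ may depend on everything observed before time $i$. PEAK takes them proportional to the running mean minus $m_a$. We write $K_t$ for the vector of capitals. At $m=\mu$, it is a nonnegative martingale that starts at $\mathbf 1$ and moves in one coordinate at a time.

For $x\in[0,\infty)^W$ and $T\subseteq[W]$, let $x^T=\prod_{a\in T}x_a$, with $x^\emptyset=1$. The *active set* of $x$ is $S(x)=\{a:x_a>1/2\}$, and its size is $s(x)$. We write $x^\circ$ for $x$ with its inactive coordinates set to zero. Logarithms are natural unless marked.

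Many standard bets lose all their capital in the limit under a true null (H. Wang et al., 2026). For such bets, only non-null streams remain active under continued sampling.

### 2.1 Pooling Rules and Mixtures of Products

**Definition 1 (Pooling Rule).** A Borel function $F:[0,\infty)^W\to[0,\infty)$ is a *pooling rule* if $\mathbb E F(K_\tau)\le1$ at $m=\mu$, for all stream distributions, bets, sampling policies and bounded stopping times $\tau$. A Borel set $U$ has *level* $\alpha$ if $\mathbb P(\exists t:K_t\in U)\le\alpha$ in all these experiments. Equivalently, $\mathbf 1_U/\alpha$ is a pooling rule.

**Definition 2 (Mixture of Products).** A *mixture* is a polynomial $P(x)=\sum_{T\subseteq[W]}w_Tx^T$ with $w_T\ge0$ and $\sum_Tw_T=1$.

For every mixture, $P(K_t)$ is a martingale under the null. By Ville's inequality, the *mixture test* $\{P\ge1/\alpha\}$ has level $\alpha$. PEAK puts weight $1/W$ on each singleton.

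### 2.2 Merging Evidence across Streams

For arbitrarily dependent $e$-values, every merging function is dominated by a weighted average of the inputs and the constant one (R. Wang, 2025). De Heide (2026) extends this to arbitrary $e$-processes in a common filtration. Our class of rules is larger, because only one capital moves at each step.

For independent $e$-values, Vovk & Wang (2021) introduce symmetric mixtures of products and show by example that they do not dominate every merging function. Vovk & Wang (2024) characterize merging functions for $e$-values revealed once, in a fixed order. In our setting, a policy may return to a stream many times.

For multiple streams, Bharti et al. (2026) bound the stopping times of the average and the product. Dubey & Huo (2026) study a model with a simple null and a simple alternative. They show that a mixture matched to a prior maximizes expected log evidence, and that mixtures with full support have first-order optimal delay as $\alpha\to0$ with $W$ fixed. Our comparison needs no alternative model, holds on every data path, and identifies the dependence on $W$.

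## 3. Mixtures of Products Nearly Dominate Every Rule

We first describe the valid rules. A function is *separately concave* if it is concave in each coordinate when the others are fixed. Lemma 1 (proof in Appendix A.1) adapts the classical link between such functions and martingales that move one coordinate at a time (Burkholder, 1981; Aumann & Hart, 1986).

**Lemma 1.** *A Borel function $F\ge0$ is a pooling rule if and only if $F\le V$ for some separately concave $V:[0,\infty)^W\to[0,\infty)$ with $V(\mathbf 1)\le1$. Every such $V$ is nondecreasing, and for all $x\ge0$ and all $y$ with positive coordinates,*

$$V(x)\le V(y)\prod_a\max(1,x_a/y_a).\tag{1}$$

Taking $y=\mathbf 1$ gives the elementary bound $F(x)\le eW^{s(x)}P(x)$, where $P(x)$ is proportional to $\prod_a(1+x_a/W)$. Theorem 1 (proof in Appendix A.3) reduces the factor $W$ exponentially.

**Theorem 1 (Loss in Evidence).** *Let $B\ge2$, and let $J\ge2$ be an integer with $B^J\ge2W$. For every pooling rule $F$ there is a mixture $P$ such that*

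$$F(x)\le e\,(B+2J)^{s(x)}P(x)\qquad\text{for all }x\in[0,\infty)^W.$$

*One can choose $B$ and $J$ with $B+2J=(2+o(1))\log W/\log\log W$.*

For a million streams, $B=8$ and $J=7$ give a factor of $22$ per active stream.

The proof uses a null gambler who guesses the relevant capital level of each stream from a grid of $J$ values, and then gambles across the remaining gap, of ratio $B$. Guessing costs a factor of order $J$, and closing the gap costs $B$. Balancing the two subject to $B^J\approx W$ gives the rate.

An analyst may also want to know when the mixture test will reject. Theorem 2 (proof in Appendix A.4) addresses this, using the threshold theorem of Frankston et al. (2021) for random subsets.

**Theorem 2 (Loss in Rejection Time).** *There is a number $D=O(\log^2W)$, depending only on $W$, for which the following hold.*

1. *For every pooling rule $F$ there is a mixture $P$ with $F(x)\le6P(Dx^\circ)$ for all $x$.*
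2. *For every $U$ of level $\alpha\le1/12$ there is a mixture $P$ with the following pathwise property. If $K_t\in U$, and $K_{t'}^a\ge12D\,K_t^a$ for all $a\in S(K_t)$, then $P(K_{t'})\ge1/\alpha$.*

Thus the mixture test rejects once each active stream has gained a further $2\log\log W+O(1)$ in log capital. This amount does not depend on $\alpha$, on the number of active streams, or on what the other streams do.

**Why does peeking matter?** Call $F$ *valid under independence* if $\mathbb EF(Y)\le1$ whenever $Y$ has independent nonnegative coordinates with means at most one. Every pooling rule has this property. Proposition 1 (proof in Appendix A.5) shows that this property alone gives little more than the elementary bound.

**Proposition 1.** *Let $k=\lceil\log W\rceil$. There is an $F$, valid under independence, such that every mixture $P$ has a point $x$ with $s(x)=k$, $F(x)>0$ and $F(x)\ge(cW/\log W)^kP(x)$. Here $c>0$ is an absolute constant.*

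## 4. Rules That Outperform Every Mixture

A product ignores how the evidence is divided among its factors. A general rule can use this division, as the following test shows.

**Example (Mutual Pointing).** Let $J\ge8$ be a power of two and let $n=2^J$. Arrange $4n$ streams into $n$ left pairs and $n$ right pairs. On each side, give each label $i\in[J]$ to $n/J$ pairs. Say that a pair $(a,b)$ *points to* $j\in[J]$ if

$$x_a\ge2^j\qquad\text{and}\qquad x_b\ge2^{J-j}.$$

The test rejects when a left pair and a right pair point to each other's labels. Given $W$, we use the largest such $J$ with $4n\le W$.

**Theorem 3 (Four Active Streams).** *The mutual pointing test has level $O(\log\log W/\log W)$. For every mixture $P$, it rejects at some $x$ with $s(x)=4$ and $P(x)\le1$.*

So no mixture test of nominal level below one contains this test (proof in Appendix B.2). The reason is a circular dependence. A null gambler must decide where the left pairs point before learning which right pair survives, or else the reverse.

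### 4.1 The Sharp Rate

Theorem 4 (proof in Appendix B.3) creates a similar dependence among about $\log_2W$ streams, using a random construction.

**Theorem 4 (Matching Lower Bound).** *As $W\to\infty$, there are an integer $k\sim\log_2W$ and a pooling rule $F$ such that every mixture $P$ has a point $x$ with $s(x)=k$, $F(x)>0$ and*

$$F(x)\ge\left(\Bigl(\frac1e-o(1)\Bigr)\frac{\log W}{\log\log W}\right)^{k}P(x).$$

Let $L^*(W)$ be the infimum of all $L\ge1$ such that every pooling rule is bounded by $eL^{s(x)}P(x)$ for some mixture $P$. Theorems 1 and 4 together give our main conclusion:

$$\Bigl(\frac1e-o(1)\Bigr)\frac{\log W}{\log\log W}\;\le\;L^*(W)\;\le\;(2+o(1))\frac{\log W}{\log\log W}.$$

The extra growth in Theorem 2 is also needed, up to a factor of two on the logarithmic scale. Proposition 2 (proof in Appendix B.4) shows this with the standard coupon-collector example.

**Proposition 2.** *Fix $\alpha\in(0,1)$. As $W\to\infty$, there are a set $U$ of level $\alpha$ and an integer $r\sim\log_2W$ such that every mixture $P$ has a point $x\in U$ with $P(rx/2)\le1$.*

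### 4.2 Convex Hypotheses and Averaging

A rule that turns arbitrary convex capital curves into a convex function of $m$ must itself be convex, as affine curves show. Proposition 3 (proof in Appendix B.5) shows that this requirement forces the choice made in PEAK.

**Proposition 3.** *Every convex pooling rule is dominated by $w_0+\sum_aw_ax_a$ for some nonnegative weights that sum to one.*

If the capital curves are *log*-convex, this restriction disappears, because sums and products preserve log-convexity. An example is the universal portfolio capital of Orabona & Jun (2024), which is an average over $p$ of $\prod_i\bigl(pX_i/m+(1-p)(1-X_i)/(1-m)\bigr)$. For such capitals, the mixtures in Theorems 1 and 2 are convex in $m\in(0,1)^W$.

## 5. Conclusions and Future Directions

Under adaptive sampling, restricting to mixtures of products costs a factor $\Theta(\log W/\log\log W)$ per active stream in the worst case. Two gaps remain. The leading constant lies between $1/e$ and $2$, and the best growth factor in Theorem 2 has order between $\log W$ and $\log^2W$.

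The results concern rules that use only the current capitals and are valid for all bets. They do not cover rules that use sample counts or are calibrated to one betting scheme. The dominating mixture depends on the rule and may have exponentially many terms, so finding it efficiently is a separate problem. The gains in Section 4 are asymptotic, and our bounds certify them only for very large $W$.

## Appendix

We use two standard facts throughout. Ville's inequality says that a nonnegative supermartingale started at $u$ reaches $v$ with probability at most $u/v$. Jensen's inequality, applied one coordinate at a time, gives $\mathbb EV(Y)\le V(\mathbb EY)$ when $V\ge0$ is separately concave and $Y$ has independent coordinates.

## A. Proofs for Section 3

### A.1 Proof of Lemma 1

A nonnegative concave function $f$ on $[0,\infty)$ is nondecreasing, and $f(u)/u$ is nonincreasing. Applying this in each coordinate gives monotonicity and (1). The same argument shows that $V$ is continuous on the relative interior of each face of the orthant, so $V$ is Borel.

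Given the past and $A_t$, only one coordinate of $K_t$ moves, and its mean is preserved. Hence $V(K_t)$ is a supermartingale, which proves sufficiency.

For necessity, take Bernoulli$(1/2)$ streams. In one step, a gambler can then choose a stream and a number $b\in[0,1]$, and multiply that capital by $1+b$ or $1-b$ with equal probabilities. Let $V(x)$ be the supremum of the expected final value of $F$ over finite-horizon strategies started at $x$. Then $F\le V$ and $V(\mathbf 1)\le1$. Concatenating strategies shows that $V$ is midpoint concave in each coordinate. It therefore satisfies the concavity inequality for all dyadic weights.

For any $u\ge0$, we can write $1=qu+(1-q)v$ with $q>0$ dyadic and $v\ge0$. Changing the coordinates of $\mathbf 1$ one at a time thus shows that $V$ is finite everywhere. A midpoint concave function that is bounded below is continuous and concave on $(0,\infty)$, by the Bernstein–Doetsch theorem. The inequalities involving the endpoint $0$ follow from the dyadic ones by continuity. ∎

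### A.2 A Duality Lemma

The next lemma is the analogue for capitals of the duality between fractional covers and spread measures (Talagrand, 2010).

**Lemma 2.** *Let $f:[0,\infty)^W\to[0,\infty)$, $z:[0,\infty)^W\to[0,\infty)^W$ and $C>0$. Suppose that $\sum_x\nu(x)f(x)\le C$ for every finitely supported $\nu\ge0$ with*

$$\sum_x\nu(x)\,z(x)^T\le1\qquad\text{for all }T\subseteq[W].\tag{2}$$

*Then some mixture $P$ satisfies $f(x)\le CP(z(x))$ for all $x$.*

*Proof.* The simplex of mixtures is compact, and each $x$ imposes a closed constraint. It is therefore enough to treat finitely many $x$. Minimize $\sum_Tc_T$ over $c\ge0$ subject to $\sum_Tc_Tz(x)^T\ge f(x)$ at these points. This linear program is feasible. Its dual maximizes $\sum_x\nu(x)f(x)$ subject to (2), so its value is at most $C$. Increase $c_\emptyset$ until $\sum_Tc_T=C$, and set $w=c/C$. ∎

### A.3 Proof of Theorem 1

Take $V$ from Lemma 1, and let $\nu$ satisfy (2) with $z(x)=x$. Sums below run over the support of $\nu$. By Lemma 2, it suffices to prove

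$$\sum_x\nu(x)(B+2J)^{-s(x)}V(x)\le e.\tag{3}$$

**Step 1: Random levels.** Let $\mathcal G=\{B^j/2:0\le j<J\}$. For $u>1/2$, let $\underline u$ be the largest point of $\mathcal G$ that is at most $u$. Either $u/\underline u<B$, or $\underline u=B^{J-1}/2\ge W/B$. In both cases,

$$u/\underline u\le B(1+u/W).\tag{4}$$

Let $Z_1,\dots,Z_W$ be independent, with $\mathbb P(Z_a=\ell)=1/(2J\ell)$ for $\ell\in\mathcal G$ and the remaining mass at $0$. The listed probabilities sum to at most $2/J\le1$, and $\mathbb EZ_a=1/2$. So $Y=Z+\frac12\mathbf 1$ satisfies $\mathbb EV(Y)\le1$. Define

$$\mathcal E_x=\{Z_a=\underline{x_a}\text{ for all }a\in S(x)\},\qquad r(x)=\prod_{a\in S(x)}x_a/\underline{x_a}.$$

By (1), we have $V(x)\le r(x)V(Y)$ on $\mathcal E_x$.

**Step 2: Overlaps.** We use a conditional second moment argument in the style of de Caen (1997). Let

$$N=\sum_y\nu(y)B^{-s(y)}r(y)\frac{\mathbf 1_{\mathcal E_y}}{\mathbb P(\mathcal E_y)}.$$

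By independence,

$$\frac{\mathbb P(\mathcal E_y\mid\mathcal E_x)}{\mathbb P(\mathcal E_y)}\le\prod_{a\in S(x)\cap S(y)}2J\,\underline{y_a}.$$

Applying (4) to the coordinates in $S(y)\setminus S(x)$ gives

$$\begin{aligned}
\mathbb E[N\mid\mathcal E_x]
&\le\sum_y\nu(y)\prod_{a\in S(x)\cap S(y)}\frac{2Jy_a}{B}\prod_{a\in S(y)\setminus S(x)}\Bigl(1+\frac{y_a}W\Bigr)\\
&\le\sum_y\nu(y)\prod_{a\in S(x)}\Bigl(1+\frac{2Jy_a}{B}\Bigr)\prod_{a\notin S(x)}\Bigl(1+\frac{y_a}W\Bigr)\\
&\le e\,(1+2J/B)^{s(x)}.
\end{aligned}$$

The last step expands the product and applies (2) to each monomial.

**Step 3: Conclusion.** By Step 1,

$$N\,V(Y)\ge\sum_x\nu(x)B^{-s(x)}V(x)\frac{\mathbf 1_{\mathcal E_x}}{\mathbb P(\mathcal E_x)}.$$

We have $N>0$ on each $\mathcal E_x$. Divide by $N$ on $\{N>0\}$, take expectations, and apply Jensen's inequality:

$$1\ge\sum_x\nu(x)B^{-s(x)}V(x)\,\mathbb E[1/N\mid\mathcal E_x]\ge\sum_x\frac{\nu(x)B^{-s(x)}V(x)}{\mathbb E[N\mid\mathcal E_x]}.$$

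Step 2 now gives (3). For the asymptotic statement, take $B=\log W/(\log\log W)^2$ and $J=\lceil\log(2W)/\log B\rceil$. ∎

### A.4 Proof of Theorem 2

A measure $\eta$ on the subsets of a finite set $\Omega$ is *$q$-spread* if $\eta\{A:A\supseteq T\}\le q^{|T|}$ for all $T\subseteq\Omega$, including $T=\emptyset$. Let $\Omega_p$ contain each element of $\Omega$ independently with probability $p$. We use Theorem 1.1 of Frankston et al. (2021) in its standard form for spread measures.

**Fact.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\eta$ be a $q$-spread probability measure on sets of size at most $W$, where $W\ge2$, and suppose $p=C_0q\log W\le1$. Then $\Omega_p$ contains a set in the support of $\eta$ with probability at least $1/2$.*

**Step 1: A functional form.** Let $\eta$ be as in the Fact, but with total mass possibly below one. We claim that every nondecreasing set function $f\ge0$ satisfies

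$$\int f\,d\eta\le4\,\mathbb Ef(\Omega_p).\tag{5}$$

Integrating over level sets, we may take $f$ to be the indicator of an increasing family $\mathcal U$ with $\beta=\eta(\mathcal U)>0$. Take $h=\lceil1/\beta\rceil$ disjoint copies of $\Omega$, and place $\eta|_{\mathcal U}/(h\beta)$ on each copy. The sum is a $q$-spread probability measure. The Fact and a union bound give $h\,\mathbb P(\Omega_p\in\mathcal U)\ge1/2$. Since $h\le2/\beta$, this proves (5).

**Step 2: Encoding capitals as sets.** Let $n$ be a power of two with $W\le n<2W$. Let $\mathcal G=\{1,2,4,\dots,n\}$ and $J=|\mathcal G|$. Set

$$D=8C_0J\log W,\qquad q=\frac2{Dn},\qquad p=C_0q\log W=\frac1{4Jn}.$$

Take $V$ from Lemma 1, and let $\nu$ satisfy (2) with $z(x)=Dx^\circ$. Write $H(x)=\{a:x_a>n\}$. Fix $H\subseteq[W]$, and let

$$\Omega=\{(a,\ell,i):a\notin H,\ \ell\in\mathcal G,\ i\in[n/\ell]\}.$$

For $x$ with $H(x)=H$, form a random set $A(x)$ as follows. For each active $a\notin H$, let $\ell$ be the least point of $\mathcal G$ with $\ell\ge x_a$, so that $\ell<2x_a$. Include $(a,\ell,i)$, with $i$ chosen uniformly and independently from $[n/\ell]$.

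Let $\eta$ be the sum of the laws of $A(x)$ over these $x$, with weights $\nu(x)D^{|H|}x^H$. A set $T$ with two elements from one stream is never contained in $A(x)$. Otherwise, let $T_0$ be its set of streams. Then

$$\eta\{A\supseteq T\}\le\sum_{x:H(x)=H}\nu(x)D^{|H|}x^H\prod_{a\in T_0}\frac{2x_a^\circ}n\le q^{|T|}\sum_x\nu(x)(Dx^\circ)^{H\cup T_0}\le q^{|T|}.$$

Thus $\eta$ is $q$-spread.

**Step 3: Capitals at most $n$.** For $A\subseteq\Omega$, let $Z_a(A)$ be the largest level $\ell$ of an element of $A$ from stream $a$, or $0$ if there is none. Let $f(A)$ be the value of $V$ at the vector equal to $n$ on $H$ and to $\frac12+Z_a(A)$ off $H$. By (1),

$$V(x)\le n^{-|H|}x^Hf(A(x)).$$

Also $\mathbb EZ_a(\Omega_p)\le\sum_{\ell\in\mathcal G}\ell\,(n/\ell)\,p=1/4$. Let $y_H$ equal $n$ on $H$ and $3/4$ elsewhere. By (5), Jensen's inequality and monotonicity,

$$\sum_{x:H(x)=H}\nu(x)V(x)\le(Dn)^{-|H|}\int f\,d\eta\le4(Dn)^{-|H|}V(y_H).\tag{6}$$

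**Step 4: Capitals above $n$.** Now let $H$ contain each stream independently with probability $1/(4n)$. The coordinates of $y_H$ are independent with means at most one, so

$$1\ge\mathbb EV(y_H)\ge\Bigl(1-\frac1{4n}\Bigr)^W\sum_H(4n)^{-|H|}V(y_H)\ge\frac34\sum_H(4n)^{-|H|}V(y_H).$$

Since $D\ge4$, summing (6) over $H$ gives $\sum_x\nu(x)V(x)\le16/3<6$. Lemma 2 proves part 1.

For part 2, apply part 1 to $\mathbf 1_U/\alpha$. At $x\in U$, the nonconstant terms of $P(Dx^\circ)$ sum to at least $1/(6\alpha)-1\ge1/(12\alpha)$. Hence $P(12Dx^\circ)\ge1/\alpha$. The claim follows because $P$ is nondecreasing. ∎

### A.5 Proof of Proposition 1

Assign distinct powers of two $M_S\ge\binom Wk$ to the $k$-element sets $S$, and define

$$F(x)=\frac1{2W}\sum_SM_S^k\,\mathbf 1\{x_a\ge M_S\text{ for all }a\in S\}.$$

Let $Y$ have independent nonnegative coordinates with means at most one, and put $u_{a,S}=M_S\,\mathbb P(Y_a\ge M_S)$. Markov's inequality gives $u_{a,S}\le1$, and summing a geometric series gives $\sum_Su_{a,S}\le2\,\mathbb EY_a\le2$. Therefore

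$$2W\,\mathbb EF(Y)=\sum_S\prod_{a\in S}u_{a,S}\le\sum_a\sum_Su_{a,S}\le2W.$$

Given $P$, choose $S$ with $w_S\le1/\binom Wk$. Let $x$ equal $M_S$ on $S$ and zero elsewhere. Then $P(x)\le w_SM_S^k+M_S^{k-1}\le2M_S^k/\binom Wk$, while $F(x)\ge M_S^k/(2W)$. Finally, $\binom Wk/(4W)\ge(W/(4ek))^k$, because $4W\le(4e)^k$. ∎

## B. Proofs for Section 4

Some constructions use fewer than $W$ streams. The rule then ignores the other streams, and we set them to zero in the points that we exhibit.

### B.1 Reduction to a Dyadic Game

Let $n\ge2$ be a power of two, and let $\mathbb G=\{0,1,2,4,\dots,n\}$. A *dyadic play* on $d$ streams starts at $\mathbf 1$. At each step it uses the past either to stop or to select a stream $A_t$ whose capital is neither $0$ nor $n$. A selected capital of $1$ moves to $2$ or $0$ with equal probabilities. Any other selected capital doubles with probability $1/3$ and halves otherwise. These moves preserve the mean, and none more than doubles a capital.

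**Lemma 3.** *Every dyadic play has expected length at most $5d$. Let $U$ be a union of orthants $\{y:y\ge x\}$ with corners $x\in\mathbb G^d$. If every dyadic play hits $U$ with probability at most $\alpha$, then $U$ has level $\alpha$.*

*Proof.* Put $\phi(0)=0$ and $\phi(2^j)=3j+5$. Every move lowers the nonnegative quantity $\sum_a\phi(K_t^a)$ by one in expectation. This gives the bound on the length.

Let $v(y)$ be the supremum of the probability of hitting $U$ over plays started at $y\in\mathbb G^d$. Then $v$ is at least its average after any one move. So its linear interpolation along any coordinate line is concave on $[0,n]$.

Along such a line, $v$ is largest at $y_a=n$. Indeed, a play started there can imitate any other play by simulating the moves of stream $a$, and extra randomization does not increase the supremum. The interpolation therefore stays concave when extended as a constant beyond $n$.

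Let $V(x)=\mathbb Ev(\tilde x)$, where $\tilde x$ rounds each $\min(x_a,n)$ independently to an adjacent grid point, preserving its mean. Then $V$ is separately concave, equals one on $U$, and has $V(\mathbf 1)\le\alpha$. Apply Lemma 1 to $V/\alpha$. ∎

### B.2 Proof of Theorem 3

**Step 1: Mixtures are small.** Choose a left pair and a right pair uniformly and independently. Give them the smallest capitals with which they point to each other's labels, and set all other capitals to zero. Call the resulting vector $Y$. It has four nonzero coordinates, each at least one, and each chosen pair has product $n$.

If $T$ meets $r$ of the two sides, then $Y^T\le n^r$, and $Y^T\ne0$ with probability at most $n^{-r}$. So $\mathbb EP(Y)\le1$ for every mixture, which proves the second claim.

For the level, fix a dyadic play and put $\delta=J^{-2}$. For a pair $g=(a,b)$ and $j\in[J]$, define

$$\psi_{g,j}(t)=\min(1,K_t^a/2^j)\,\min(1,K_t^b/2^{J-j}).$$

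This supermartingale starts at $1/n<\delta$. Let $\tau_{g,j}$ be the first time that it is at least $\delta$. Its value at that time is below $2\delta$.

**Step 2: A pair approaches few labels.** Let $\rho$ be the first time that $K_t^aK_t^b\ge\delta n$. Then $\mathbb P(\rho<\infty)\le1/(\delta n)$, the product at time $\rho$ is below $2\delta n$, and $\tau_{g,j}\ge\rho$ for all $j$.

On $\{\rho<\infty\}$, let $R_a=\sup_{t\ge\rho}K_t^a/K_\rho^a$, and define $R_b$ likewise. These are powers of two, so Ville's inequality bounds the conditional means of $\log_2R_a$ and $\log_2R_b$ by one. If $\tau_{g,j}<\infty$, then

$$\frac{\delta n}{R_bK_\rho^b}\le2^j\le\frac{R_aK_\rho^a}{\delta}.$$

At most $1+\log_2(2R_aR_b/\delta)$ integers $j$ satisfy this. Hence

$$\sum_j\mathbb P(\tau_{g,j}<\infty)\le\frac{4+2\log_2J}{\delta n}.\tag{7}$$

**Step 3: The remaining pairs contribute little.** For each side and each $i,j\in[J]$, let

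$$G_{i,j}(t)=\sum_g\psi_{g,j}(t\wedge\tau_{g,j}),$$

where $g$ runs over the pairs with label $i$ on that side. Over the same pairs, consider

$$\prod_g\Bigl(1+\frac{\psi_{g,j}(t\wedge\tau_{g,j})}{2\delta}\Bigr).$$

This is a supermartingale, because at most one factor moves at each step. It starts below $e^{J/2}$. It is at least $2^{G_{i,j}(t)/(2\delta)}$, since $1+u\ge2^u$ on $[0,1]$. Let $\mathcal B$ be the event that one of these $2J^2$ sums ever reaches $2/J$. Ville's inequality gives

$$\mathbb P(\mathcal B)\le2J^2(\sqrt e/2)^J.$$

**Step 4: The level.** Fix a pair $g$ with label $i$, a label $j$, and $\tau=\tau_{g,j}$. On $\{\tau<\infty\}$, define for $t\ge\tau$

$$M_t=\psi_{g,j}(t)\sum_h\psi_{h,i}(t),$$

where $h$ runs over the pairs on the opposite side with label $j$ and $\tau_{h,i}>\tau$. This is a supermartingale from time $\tau$ onward. Let $\mathcal C_{g,j}$ be the event that $\tau<\infty$, $M_\tau\le4\delta/J$, and $M$ later reaches one. Then

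$$\mathbb P(\mathcal C_{g,j})\le\frac{4\delta}J\,\mathbb P(\tau_{g,j}<\infty).$$

Suppose that $\mathcal B$ fails and that the test rejects through pairs $g,h$ with labels $i,j$. The times $\tau_{g,j}$ and $\tau_{h,i}$ are finite and distinct, so we may name the pairs so that $\tau_{g,j}$ comes first. Then $M_\tau\le2\delta\,G_{j,i}(\tau)\le4\delta/J$, with $G_{j,i}$ taken on the side of $h$. Also $M\ge1$ at the time of rejection, so $\mathcal C_{g,j}$ occurs.

Summing (7) over the $2n$ pairs bounds the rejection probability by

$$\frac{32+16\log_2J}{J}+2J^2(\sqrt e/2)^J.$$

Since $J=\Theta(\log W)$, Lemma 3 completes the proof. ∎

### B.3 Proof of Theorem 4

For a large integer $k$, set

$$j_0=\lceil2\log_2k\rceil,\qquad n=2^{j_0+k},\qquad d=kn,\qquad\delta=(8k)^{-k}.$$

Take the largest $k$ with $d\le W$, so that $k\sim\log_2W$. Divide $d$ streams into $k$ blocks of size $n$.

A *candidate* is a vector with exactly one nonzero coordinate in each block, whose value lies in $\{2^{j_0+1},\dots,2^{j_0+k}\}$. There are $(kn)^k$ candidates. For a candidate $x$, let $\pi(x)$ be the product of its nonzero coordinates, and put

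$$\psi_x(y)=\prod_{a:x_a>0}\min(1,y_a/x_a).$$

Note that $\psi_x(\mathbf 1)=1/\pi(x)\le k^{-2k}<\delta$. For a finite path $\gamma$ of dyadic moves from $\mathbf 1$, let $|\gamma|$ be its number of moves. Let $\mathcal N(\gamma)$ be the set of candidates $x$ with $\psi_x\ge\delta$ somewhere along $\gamma$.

**Step 1: A random family.** Form $\mathcal T$ by keeping each candidate $x$ independently with probability $p(x)=\pi(x)/(kn)^k\le1$. Let $\nu(x)=\mathbf 1_{\mathcal T}(x)/\pi(x)$, so that $\mathbb E\nu$ is the uniform distribution on candidates. We claim that, for large $k$, some realization has the following three properties:

- (i) $\sum_x\nu(x)\ge1/2$.
- (ii) $\sum_x\nu(x)x^T\le2k^2$ for every $T$.
- (iii) $|\mathcal N(\gamma)\cap\mathcal T|\le2\sum_{x\in\mathcal N(\gamma)}p(x)+|\gamma|\log(4d)+2$ for every finite path $\gamma$.

The sum in (i) has mean one and variance at most $k^{-2k}$. So (i) fails with probability $o(1)$.

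For the other two properties, we use that a sum $\xi$ of independent $[0,1]$-valued variables satisfies $\mathbb Ee^\xi\le e^{2\mathbb E\xi}$. The sum in (ii) is of this type. It vanishes unless $T$ has at most one stream in each block, which leaves $(n+1)^k$ sets $T$. Its mean is at most one, because a uniform candidate is nonzero on $T$ with probability $n^{-|T|}$ and has entries at most $n$. So (ii) fails with probability at most $(n+1)^ke^{2-2k^2}=o(1)$.

For a fixed path, (iii) fails with probability at most $e^{-2}(4d)^{-|\gamma|}$. There are at most $(2d)^t$ paths of length $t$. So (iii) fails for some path with probability at most $2e^{-2}<1/3$, and the claim follows.

Fix such a family $\mathcal T$, and let $U=\bigcup_{x\in\mathcal T}\{y:y\ge x\}$.

**Step 2: Hitting requires approaching.** Consider any dyadic play, which may depend on $\mathcal T$. Its path $\gamma$ is almost surely finite. Each $\psi_x(K_t)$ is a supermartingale whose value is below $2\delta$ when it first reaches $\delta$. From there it reaches one with probability at most $2\delta$. By (iii) and Lemma 3,

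$$\begin{aligned}
\mathbb P(\text{hit }U)&\le2\delta\,\mathbb E|\mathcal N(\gamma)\cap\mathcal T|\\
&\le\frac4{(kn)^k}\,\mathbb E\sum_{x\in\mathcal N(\gamma)}\delta\pi(x)+2\delta\bigl(5d\log(4d)+2\bigr).
\end{aligned}\tag{8}$$

The last term is $o(k^{-k})$, since $d\le2k^32^k$.

**Step 3: One state is close to few candidates.** Put $\sigma=1/\log k$ and $\kappa=1+(1-2^{-\sigma})^{-1}$. For $u\in\mathbb G$, we sum separately over the powers of two below $u$ and over the rest to get

$$\sum_{j\ge0}2^j\min(1,u2^{-j})^{1+\sigma}\le\kappa u.$$

If $\psi_x(y)\ge\delta$, then $\delta\le\delta^{-\sigma}\psi_x(y)^{1+\sigma}$. Fix one of the $n^k$ possible supports $S$ and a state $y\in\mathbb G^d$. Summing over the candidates with support $S$ gives

$$\sum_x\delta\pi(x)\mathbf 1\{\psi_x(y)\ge\delta\}\le\delta^{-\sigma}\sum_x\prod_{a\in S}x_a\min(1,y_a/x_a)^{1+\sigma}\le\delta^{-\sigma}\kappa^ky^S.\tag{9}$$

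**Step 4: A play visits few states.** Let $M_t=\prod_{a\in S}K_t^a$. This is a martingale with mean one, and $M_t\le n^k\le2^{2k^2}$. A move in $S$ multiplies it by a factor $\xi$ with $\mathbb E\xi=1$ and $\mathbb E[\xi\log_2\xi]\ge1/3$, where $0\log_20=0$. Such a move therefore raises $M\log_2M$ by at least $M_{t-1}/3$ in conditional expectation. Since $\mathbb E[M_t\log_2M_t]\le2k^2$ for every $t$,

$$\mathbb E\sum_{t:A_t\in S}M_t=\mathbb E\sum_{t:A_t\in S}M_{t-1}\le6k^2.\tag{10}$$

A candidate with support $S$ can first satisfy $\psi_x(K_t)\ge\delta$ only at a time with $A_t\in S$. Apply (9) at those times, use (10), and sum over $S$. Then (8) gives

$$\mathbb P(\text{hit }U)\le\alpha_k:=24k^2\,\delta^{-\sigma}(\kappa/k)^k+k^{-k}$$

for large $k$. We have $\delta^{-\sigma}=(e+o(1))^k$, $\kappa\sim\log_2k$ and $k\sim\log_2W$. Hence

$$\alpha_k=\left((e+o(1))\frac{\log\log W}{\log W}\right)^k.$$

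**Step 5: Comparison with mixtures.** By Lemma 3, $F=\mathbf 1_U/\alpha_k$ is a pooling rule. For any mixture $P$, property (ii) gives $\sum_x\nu(x)P(x)\le2k^2$. By (i), some $x\in\mathcal T$ then has $P(x)\le4k^2$. This point has $s(x)=k$ and $F(x)=1/\alpha_k$. The theorem follows because $(4k^2)^{1/k}\to1$. ∎

### B.4 Proof of Proposition 2

Take $N=\lceil2^r\log(1/\alpha)\rceil$ disjoint groups of $r$ streams, where $r$ is the largest integer with $rN\le W$. Then $r\sim\log_2W$. Let $U$ be the set on which every group contains a capital of at least $2$. The function

$$V(x)=\prod_{\text{groups }\Gamma}\Bigl(1-\prod_{a\in\Gamma}\max(0,1-x_a/2)\Bigr)$$

is separately concave and equals one on $U$. Also $V(\mathbf 1)=(1-2^{-r})^N\le\alpha$, so $U$ has level $\alpha$.

Let $Y$ equal $2$ at one uniformly chosen stream of each group, independently across groups, and zero elsewhere. Then $Y\in U$, and $\mathbb E(rY/2)^T\le1$ for every $T$. Hence $\mathbb EP(rY/2)\le1$ for every mixture $P$. ∎

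### B.5 Proof of Proposition 3

Let $\mathbf e_a$ be the $a$-th unit vector. By convexity and (1), the limit $w_a=\lim_{t\to\infty}F(t\mathbf e_a)/t$ exists and lies in $[0,1]$. For large $t$, convexity gives

$$F(x)\le\Bigl(1-\sum_a\frac{x_a}t\Bigr)F(0)+\sum_a\frac{x_a}tF(t\mathbf e_a).$$

Letting $t\to\infty$ yields $F(x)\le F(0)+\sum_aw_ax_a$.

Now let the coordinates of $Y$ independently equal $t$ with probability $1/t$ and zero otherwise. Lemma 1 gives

$$1\ge\mathbb EF(Y)\ge(1-1/t)^W\Bigl(F(0)+\sum_a\frac{F(t\mathbf e_a)}t\Bigr).$$

Hence $F(0)+\sum_aw_a\le1$, and we may take $w_0=1-\sum_aw_a$. ∎
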